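# Fundamental Limits of Stochastic Graph Neural Networks on Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic graph neural networks (SGNNs) are trained over randomly failing links so that they stay accurate when links fail in deployment. Existing theory bounds their output variance, but it does not say what accuracy training can reach. We answer this question for node classification on the stochastic block model, in the limit of many nodes and then of large degree. We consider networks whose nodes aggregate packets of fixed size, using either bounded weights or a finite packet alphabet. For any stationary failure process that is independent across edges, a renewal equation gives the exact optimal cost after $T$ rounds, and a ReLU SGNN approaches this cost. We then find sharp detection thresholds for two symmetric communities with weak inputs, when each packet survives each round independently with probability $p<1$. In terms of the graph signal-to-noise ratio $\lambda$, the threshold is $1$ for SGNNs of unrestricted depth. It is $\max\{1,1/p-2\}$ for any fixed depth, whatever the width and filter order. The least-squares optimal one-layer network for reliable links fails at every $\lambda$.

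**Index Terms**—Graph neural networks, link failures, stochastic block model, state evolution.

## I. Introduction

A graph neural network (GNN) can run on a physical network because each of its graph shifts is one exchange between neighbors. Physical links fail, so consecutive shifts see different subgraphs. Gao, Isufi and Ribeiro [1] introduced the stochastic graph neural network (SGNN), which is trained on such random subgraphs. They bounded its output variance and proved that its training reaches a stationary point. In their source localization experiment, an SGNN stayed accurate while a conventionally trained GNN fell to chance. In their swarm control experiment, heavy link losses degraded the SGNN too. These observations leave three questions. How much of the degradation is unavoidable? Which architectures avoid the rest? Why does conventional training fail?

In graph signal processing, link failures have been studied through the mean and variance of filter outputs [2] and through variance constraints during training [3]. Such bounds concern a given network and do not identify the best one. Interactive coding can simulate reliable links [4], but it needs separate state for each neighbor, which a GNN does not keep.

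In statistical inference, optimal accuracy is well understood when links are reliable. On block models with node features [5], belief propagation is the best local algorithm [6], [7], and the value of depth is governed by the Kesten–Stigum threshold [8]. For dense random matrices, Celentano, Montanari and Wu [9], and later Montanari and Wu [10], used state evolution [11] to prove that Bayes approximate message passing is the best first-order method. These two papers are the closest to ours, and with reliable links our recursion reduces to theirs. Rossetti, Nazer and Reeves [12] derived state evolution for specified iterations with time-varying operators, such as the erasure of whole rows. Feldman, Perkins and Vempala [13] analyzed a power method that splits the edges among iterations. None of these works determines the optimum when individual links fail in every round.

We determine this optimum on the block model in the large-degree limit, for networks with bounded weights or finite packet alphabets. Our contributions are the following.

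(i) *Optimal cost (Section III):* A renewal equation gives the least cost attainable in $T$ rounds, for any number of communities and any stationary link process that is independent across edges [Theorem 1]. With ergodic links and many rounds, the cost of reliable links is recovered. For two symmetric communities and failures independent over time, the gap in signal-to-noise ratio closes at rate $1/T$, with an explicit constant [Theorem 2].

(ii) *Necessity of depth (Section IV-B):* In that two-community setting, with weak inputs and all features sharing the same link failures, fixed-depth SGNNs have detection threshold $\max\{1,1/p-2\}$. They keep the reliable-link threshold exactly when $p\ge1/3$. Unrestricted depth keeps it for every $p>0$ [Theorem 3].

(iii) *Failure of conventional training (Section IV-C):* In the setting of (ii), the one-layer GNN that minimizes squared error on reliable links does not detect for any $p<1$. This remains true if its shifts are rescaled to have the correct mean [Theorem 4].

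Section V concludes, and the appendices contain the proofs.

## II. Block Model with Random Links

**Definition 1 (Graph model).** Each of $N$ nodes has an independent label $\theta_i\in\{1,\dots,C\}$ with law $\pi$, where every $\pi_a>0$. Given the labels, each pair $\{i,j\}$ is independently an edge with probability
$$\frac dN\Big(1+\frac{w(\theta_i,\theta_j)}{\sqrt d}\Big).$$
The matrix $W=[w(a,a')]$ is symmetric with $W\pi=0$, so all communities have mean degree $d$. The inputs $x_i$ are conditionally independent vectors whose law depends only on $\theta_i$. They have finite moments of all orders, and $\Pr(\theta_i=a\mid x_i=x)$ is continuous in $x$. Each edge carries an independent copy of a stationary *link process* $b_1,b_2,\ldots\in\{0,1\}^J$.

The inputs may include private random bits. The $J$ entries of $b_t$ are parallel link draws in round $t$. *Random edge sampling* (RES) [1], [2] is the case where $J=1$ and the $b_t$ are independent Bernoulli($p$) variables. Throughout, $s=(1-p)/p$.

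In the *two-community model*, $\theta_i=\pm1$ with equal probability, and
$$w(a,a')=\sqrt\lambda\,aa',\qquad x_i\mid\theta_i\sim\mathcal N(\sqrt\mu\,\theta_i,1),\qquad \lambda,\mu>0 .$$

### A. Distributed Networks

**Definition 2 (Network).** In round $t=1,\dots,T$, node $i$ broadcasts a packet $z_{i,t}\in\mathbb R^F$ and receives $u_{i,t}$, where
$$z_{i,t}=\phi_t(x_i,u_{i,1},\dots,u_{i,t-1}),\qquad u_{i,t}=\frac1{\sqrt d}\Big(\sum_{j\sim i}b_{ij,t}\otimes z_{j,t}-d\,\mathbb Eb_t\otimes\mathbb Ez_t\Big).\tag{1}$$
Here $\mathbb Ez_t$ is the mean packet in the limit $N\to\infty$, so the subtracted term is a constant bias. The output $\hat y_i=\phi_{T+1}(x_i,u_{i,1},\dots,u_{i,T})$ lies in the probability simplex. The maps $\phi_t$ may depend on $d$, while $F$ and $T$ may not. We consider two classes.

- In an *analog* network, the Lipschitz constants of the $\phi_t$ and the values $\phi_t(0)$ are bounded uniformly in $d$.
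- In a *digital* network, packets are standard basis vectors and the $\phi_t$ are otherwise arbitrary measurable maps.

**Remark 1.** The analog class contains the SGNNs of [1] with adjacency shifts, when the shifts are scaled and centered as in (1) and the weights are bounded. Taking $J=1$ gives the matrix form in [1, Remark 1], where all features share a link draw. Taking $J$ equal to the number of filters in a layer covers [1, eq. (6)], where each filter has its own draw. A digital node receives the full histogram of its live neighbors' symbols. That class therefore covers every permutation-invariant aggregator of quantized packets, with no restriction on weights. Neither class gives a node a separate channel from each neighbor.

### B. Training Objective

For a continuous cost $c$, we study
$$\bar C_d=\lim_{N\to\infty}\mathbb E\,c(\theta_1,\hat y_1)\tag{2}$$
as $d\to\infty$. This is the population version of the training objective in [1]. Limits in the number of rounds, the filter order or $\mu$ are always taken afterwards.

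## III. Performance Analysis

### A. Equivalent Gaussian Channel

Let $\Gamma$ be a positive semidefinite $C\times C$ matrix. In the *Gaussian channel* $\Gamma$, a node with label $a$ observes its input $x$ and, independently, $Y\sim\mathcal N(\Gamma e_a,\Gamma)$. Its posterior $\Pi_\Gamma=\Pi_\Gamma(x,Y)$ has entries proportional to $\Pr(a\mid x)\exp(Y_a-\Gamma_{aa}/2)$. Define
$$Q(\Gamma)=\mathbb E\big[W\Pi_\Gamma\Pi_\Gamma^\top W\big],\qquad \mathcal R(\Gamma)=\mathbb E\min_y\sum_a[\Pi_\Gamma]_a\,c(a,y).$$
Both maps are bounded and continuous. For independent observations from channels $\Gamma$ and $\tilde\Gamma$, the sum is a sufficient statistic and is an observation from channel $\Gamma+\tilde\Gamma$. Hence $Q$ is nondecreasing and $\mathcal R$ is nonincreasing in the semidefinite order.

**Proposition 1.** *Consider an analog or digital network and a sequence $d\to\infty$. Along a subsequence, the variables $(\theta,z_1,\dots,z_T,\hat y)$ of a node converge in law and in all moments. The limit carries a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$ with the following properties.*

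*(a) The packet $z_t$ is $\mathcal F_{t-1}$-measurable, and $\hat y$ is $\mathcal F_T$-measurable.*

*(b) Let $b$ be an independent link process, and let $V_t\subset L^2$ be spanned by the entries of $b_r\otimes z_r$ for $r\le t$. Let $\Gamma'_t$ be the Gram matrix of the projections of $w(1,\theta),\dots,w(C,\theta)$ onto $V_t$. Then $\Pr(\theta=\cdot\mid\mathcal F_t)$ has the law of $\Pi_{\Gamma'_t}$.*

*Proof.* See Appendix A.

### B. Optimal Cost of the SGNN

The link process enters through a single sequence. Let $\kappa_n$ be the squared $L^2$ norm of the projection of the constant $1$ onto the span of the entries of $b_1,\dots,b_n$, with $\kappa_0=0$. Under RES this projection is $(b_1+\dots+b_n)/(1+(n-1)p)$, so
$$\kappa_n=\frac n{n+s}.\tag{3}$$
With $J$ independent draws per round, $n$ in (3) becomes $Jn$. For two-state Markov links with mean $p$ and lag-one correlation $\rho$, it becomes $1+(n-1)\frac{1-\rho}{1+\rho}$.

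**Theorem 1.** *Consider the model of Definition 1. Let $\Gamma_0=0$ and*
$$\Gamma_t=\sum_{n=1}^t(\kappa_n-\kappa_{n-1})\,Q(\Gamma_{t-n}).\tag{4}$$
*Then every $T$-round analog or digital network satisfies*
$$\liminf_{d\to\infty}\bar C_d\ \ge\ \mathcal R(\Gamma_T).$$
*For every $\varepsilon>0$, each class contains a network with $\limsup_d\bar C_d\le\mathcal R(\Gamma_T)+\varepsilon$. The analog one is a ReLU SGNN with biases, filters of order at most one, packets of $CT$ numbers, and size independent of $d$.*

*Proof.* See Appendix B.

With reliable links, (4) is the known recursion $\Gamma_t=Q(\Gamma_{t-1})$. Theorem 1 says that failures act as a random delay $D$ with $\Pr(D\le n)=\kappa_n$. Under RES with $p<1$, a link comes up after a geometric time, yet $D$ has infinite mean. A node that sees only aggregates cannot discard duplicates, and must average them out.

The optimal network has a simple form. Each node rebroadcasts every past update of its belief. Under RES, a receiver adds the $n$ aggregates it has collected for an update and divides by $1+(n-1)p$.

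### C. Many Rounds

In the two-community model, $[\Gamma_t]_{aa'}=\gamma_t\,aa'$, and (4) becomes
$$\gamma_t=\lambda\sum_{n=1}^t(\kappa_n-\kappa_{n-1})\,q(\mu+\gamma_{t-n}),\qquad q(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\,Z),$$
where $Z$ is standard normal. The function $q$ is increasing, continuously differentiable and strictly concave, with $q(0)=0$ and $q'(0)=1$ [14].

**Theorem 2.** *Consider an ergodic link process with nonzero mean. Then $\Gamma_t$ increases to the least fixed point $\Gamma_\infty$ of $Q$, which does not depend on the link process. In the two-community model under RES with $0<p<1$,*
$$\lim_{T\to\infty}T(\gamma_\infty-\gamma_T)=\frac{1-p}{p}\cdot\frac{\gamma_\infty}{1-\lambda q'(\mu+\gamma_\infty)}\in(0,\infty).$$

*Proof.* See Appendix C.

## IV. Threshold Analysis

This section concerns the two-community model under RES, so all features share each link draw. We write the output as a number $\hat y\in[-1,1]$ and call $\limsup_d|\mathbb E\,\theta\hat y|$ its *overlap*. A class of networks *detects* if the supremum of its overlaps stays bounded away from zero as $\mu\to0$. It *fails* if this supremum tends to zero.

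An *$L$-layer SGNN of order $K$* is an analog network whose rounds form $L$ blocks of $K$ rounds. Within a block, each packet after the first is $z_{t+1}=u_t/p$. A block thus computes the diffusion sequence of a filter bank. The first packet of each block and the output may be any Lipschitz functions of the node's history, which allows skip connections and local multilayer perceptrons.

### A. Exact Law of the Stochastic Graph Filter

Let $A_k$ be the adjacency matrix of the live links in round $k$, and let $S_k=A_k/(p\sqrt d)$. For a polynomial $h(y)=\sum_{k=0}^Kh_ky^k$, the filter output is $\sum_kh_kS_k\cdots S_1x$. Put $h_{[r]}(y)=\sum_{k\ge r}h_ky^{k-r}$.

Define Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $U_{k+1}=yU_k-U_{k-1}$. Let $\sigma_\lambda$ be the linear functional with $\sigma_\lambda(U_k)=\lambda^{k/2}$. In particular, $\sigma_0$ is integration against the semicircle law on $[-2,2]$.

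**Proposition 2.** *Consider the two-community model under RES with $0<p\le1$. As $N\to\infty$ and then $d\to\infty$, the filter output at a node converges in law to $m(h)\theta$ plus an independent centered Gaussian. The coefficient $m(h)$ and the second moment $M(h)$ of the limit are*
$$m(h)=\sqrt\mu\,\sigma_\lambda(h),\qquad M(h)=\sigma_0(h^2)+\mu\,\sigma_\lambda(h^2)+s\sum_{r=1}^KM(y^{r-1})\,\sigma_0(h_{[r]}^2).\tag{5}$$

*Proof.* See Appendix D.

The last term in (5) is the variance caused by the links. It is exact to all orders in $1-p$, whereas [1, Proposition 1] bounds the first-order term on general graphs. The higher orders produce the transition below.

### B. Training on Random Links

**Theorem 3.** *Consider the two-community model under RES with $0<p<1$, and let*
$$\lambda_p=\max\{1,\ 1/p-2\}.$$

*(a) If $\lambda>\lambda_p$, one-layer SGNNs detect. For every $\mu>0$, the squared correlation of $S_K\cdots S_1x$ with the label tends, as $K\to\infty$, to*
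$$\Big(1-\frac1\lambda\Big)\Big(1-\frac{1-p}{p(1+\lambda)}\Big).\tag{6}$$

*(b) If $\lambda<\lambda_p$, then for every fixed $L$ the class of $L$-layer SGNNs of all orders and widths fails.*

*(c) If $\lambda>1$, order-one SGNNs of unrestricted depth detect. If $\lambda\le1$, the class of all analog and digital networks fails.*

*Proof.* See Appendix E.

A single filter thus keeps the Kesten–Stigum threshold $\lambda=1$ while up to two thirds of the links are down in every round. For $p<1/3$, the window $1<\lambda<1/p-2$ opens, and inside it no order or width can substitute for depth. The variance bound in [1, Theorem 1] worsens with depth, so it does not reveal this benefit.

### C. Training on Reliable Links

A one-layer GNN of order $K$ outputs a function of a node's entries in $x,\bar Sx,\dots,\bar S^Kx$, where $\bar S=A/\sqrt d$ and $A$ is the full adjacency matrix. The *nominal GNN* is the continuous function that minimizes $\mathbb E(\theta-\hat y)^2$ under the limiting law of these entries. We deploy it with shifts $\omega S_k$, for a gain $\omega\in(0,1]$. The choice $\omega=p$ ignores the failures, and $\omega=1$ restores the mean shift.

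**Theorem 4.** *Consider the two-community model under RES with $0<p<1$. For every $\lambda>0$ and every fixed $\omega\in(0,1]$, the class of nominal GNNs of all orders fails. If $\lambda>1$, $\omega=1$ and $\mu$ is small enough, the overlap also decays exponentially in $K$.*

*Proof.* See Appendix F.

For $\lambda>\lambda_p$, the same one-layer architecture therefore detects when optimized on random links and fails when optimized on reliable ones. This proves, in our model, the hypothesis of [1] that training should account for link failures.

## V. Conclusions

On block models of large degree, we found the optimal cost of analog and digital networks under link failures. For two symmetric communities under RES, we showed that conventional one-layer training fails, that training on random links succeeds above $\max\{1,1/p-2\}$, and that lowering this threshold to $1$ requires unbounded depth. The results concern optimal weights, and do not show that gradient descent finds them. Finite degree, Laplacian shifts and the critical case $\lambda=\lambda_p>1$ remain open.

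## Appendix A: Proof of Proposition 1

As $N\to\infty$, the radius-$T$ neighborhood of a node converges in total variation to that of the root $o$ of a random tree [15]. The root label has law $\pi$, and each vertex has Poisson($d$) children. A child of a vertex labeled $a$ has label $a'$ with probability $\pi_{a'}(1+w(a,a')/\sqrt d)$. We work on this tree in all appendices.

Given $\theta_o=a$, the subtrees at the children are independent of each other and of $x_o$. Each has density $1+w(a,\theta)/\sqrt d$ with respect to the law of the whole tree, where $\theta$ is its root label.

### Analog networks

We use a cavity argument. Let $u_t(\xi)$ and $z_t(\xi)$ be the root's reception and packet when a deterministic vector $\xi_r$ is added to its reception in each round $r$. Let $z_t^j(\cdot)$ be the same function for the subtree of child $j$, and let $b^j$ be the link to that child. The root affects child $j$ only by adding $b_r^j\otimes z_r/\sqrt d$ to its receptions. Therefore
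$$u_t(\xi)=\xi_t+g_t+R_t(z_{<t}(\xi)),\tag{7}$$
where
$$g_t=\frac1{\sqrt d}\Big(\sum_jb_t^j\otimes z_t^j(0)-d\,\mathbb Eb_t\otimes\mathbb Ez_t\Big),$$
$$R_t(v)=\frac1{\sqrt d}\sum_jb_t^j\otimes\Big[z_t^j\big((b_r^j\otimes v_r/\sqrt d)_{r<t}\big)-z_t^j(0)\Big].$$

**Moments.** We have $R_t(0)=0$ and $\operatorname{Lip}R_t\le(J/d)\sum_j\operatorname{Lip}z_t^j$. By (7), Hölder's inequality and induction on $t$, each moment of $\operatorname{Lip}z_t$ and $\operatorname{Lip}R_t$ is bounded uniformly in $d$.

Given $\theta_o=a$, the vector $g_t$ is a shifted compound Poisson sum with mean $\mathbb Eb_t\otimes\mathbb E[w(a,\theta)z_t]$. Its cumulants of order $k\ge2$ are $d^{1-k/2}$ times moments of $b_t^j\otimes z_t^j(0)$. A second induction using (7) now bounds all moments of $g_t$, $u_t$ and $z_t$.

**Echo term.** Define the deterministic function
$$\Psi_t(v)=\sqrt d\;\mathbb E\Big[b_t\otimes\Big(z_t\big((b_r\otimes v_r/\sqrt d)_{r<t}\big)-z_t(0)\Big)\Big].$$
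It depends only on $\phi_1,\dots,\phi_t$ and is Lipschitz uniformly in $d$. For fixed $v$, given $\theta_o$, the vector $R_t(v)$ has mean $\Psi_t(v)+O(d^{-1/2})$ and variance $O(1/d)$. The Lipschitz bounds make this convergence in probability uniform on bounded sets. Hence
$$u_t=g_t+\Psi_t(z_{<t})+o_P(1).\tag{8}$$

**Limit.** Pass to a subsequence along which the law of $(\theta,z)$ converges and, by Arzelà–Ascoli, all $\phi_t$ and $\Psi_t$ converge locally uniformly. Put $\tau=(b_r\otimes z_r)_{r\le t}$ and $\Sigma=\mathbb E\tau\tau^\top$ in the limit. Let $\langle\beta_a,\tau\rangle$ be the projection of $w(a,\theta)$ onto $V_t$, so that $\mathbb E[w(a,\theta)\tau]=\Sigma\beta_a$.

The cumulants show that, given $\theta_o=a$, the vector $g_{\le t}$ converges to $\mathcal N(\Sigma\beta_a,\Sigma)$, independently of $x$. Take $\mathcal F_t=\sigma(x,g_{\le t})$. Then (a) follows from (8). The statistic $Y_a=\langle\beta_a,g_{\le t}\rangle$ is sufficient for $g_{\le t}$ and is an observation from channel $\Gamma'_t$. This gives (b).

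### Digital networks

Here one packet can change a neighbor's behavior completely, so (8) is unavailable. Instead we prove local asymptotic normality, in Le Cam's sense [16], for the exact histograms.

A *schedule* is a packet sequence $m=(m_1,\dots,m_T)$. Attach to the root an extra neighbor that always sends $m$, over a fresh link $b$. We call this root *driven*. Let $\nu^m$ be the joint law of its label and its *footprint* $\tau=(b_r\otimes z_r)_r$.

Pass to a subsequence along which the undriven law of $(\theta,z)$ converges. Let $\nu$ be the resulting law of $(\theta,\tau)$, with $b$ independent. Call a schedule, or a prefix of one, *typical* if the undriven root sends it with positive limiting probability. At horizon $t$ we truncate all sequences after round $t$. The truncated $\nu^m$ depends only on $m_{<t}$.

Suppose that a root labeled $a$ sends a fixed schedule $m$. The numbers $n_\tau$ of its children with each footprint are independent Poisson variables with means
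$$d\,\nu^m(\tau)\Big(1+\frac{\mathbb E_{\nu^m}[w(a,\theta)\mid\tau]}{\sqrt d}\Big).\tag{9}$$
The root receives the histograms $H=\sum_\tau n_\tau\tau$, whose law we denote by $P_a^m$. Its actual schedule is a causal function $m(x,H)$. By induction over rounds, the actual histograms equal $h$ exactly when those produced by the fixed schedule $m(x,h)$ do. Thus
$$\Pr(H=h\mid x,\theta_o=a)=P_a^{m(x,h)}(h).\tag{10}$$

**Step 1: $\nu^m\to\nu$ at horizon $t$ whenever $m_{<t}$ is typical.** This is clear for $t=1$. Assume it for $t$, let $m_{\le t}$ and $m'_{\le t+1}$ be typical, and condition on $b$, $x$ and $\theta_o=a$.

The undriven root sends $m'_{\le t+1}$ exactly when $H_{\le t}\sim P_a^{m'}$ lies in a certain set. The driven root does so exactly when $H_{\le t}+(b_r\otimes m_r)_{r\le t}$ lies in that set. The added vector is a footprint of positive $\nu$-mass. By the induction hypothesis, the mean of its Poisson count diverges. Adding one to this count therefore changes its law by $o(1)$ in total variation. Typical $m'$ carry all the limiting mass, so the claim holds at horizon $t+1$.

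**Step 2: only linear tilts are visible.** Fix a horizon and a typical $m$. Let $\tilde P_\beta^m$ be the law of $H$ when the counts have means $d\,\nu^m(\tau)e^{\langle\beta,\tau\rangle/\sqrt d}$.

Suppose instead that the means are $d\,\nu^m(\tau)(1+f_d(\tau)/\sqrt d)$, where $f_d$ is bounded and converges to $f$ on the support of $\nu$. Let $\langle\beta,\tau\rangle$ be the $L^2(\nu)$ projection of $f$ onto linear functions. We claim that the law of $H$ is then within $o(1)$ of $\tilde P^m_\beta$ in total variation.

For a footprint outside the support, the two Poisson laws have squared Hellinger distance $O(\nu^m(\tau))=o(1)$. On the support, the means are of order $d$ and differ by $\sqrt d\,(\delta(\tau)+o(1))$, where
$$\delta(\tau)=\nu(\tau)\big(f(\tau)-\langle\beta,\tau\rangle\big),\qquad\sum_\tau\delta(\tau)\,\tau=0 .$$
Footprints are integer vectors, so the solution space of this linear system has an integer basis. Hence there is an integer vector $v=\sqrt d\,\delta+O(1)$, supported on the support of $\nu$, with $\sum_\tau v_\tau\tau=0$. Subtracting $v$ from the counts leaves $H$ unchanged. By the Poisson local limit theorem, the shifted counts are within $o(1)$ of the tilted counts in total variation. This proves the claim.

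By (9) and Step 1, $P_a^m$ is therefore within $o(1)$ of $\tilde P^m_{\beta_a}$, with $\beta_a$ and $\Sigma$ defined as in the analog case. Also, with $g=(H-d\,\mathbb E_{\nu^m}\tau)/\sqrt d$,
$$\frac{d\tilde P^m_\beta}{d\tilde P^m_0}=\exp\Big(\langle\beta,g\rangle-\tfrac12\beta^\top\Sigma\beta+o(1)\Big),\tag{11}$$
where the $o(1)$ term is deterministic.

**Step 3: adaptivity.** Define
$$\mathbb M_\beta(x,h)=\tilde P_\beta^{m(x,h)}(h)\,\mathbf 1\{m(x,h)\text{ is typical}\}.$$
We claim that for every $\beta$, the mass $\sum_h\mathbb M_\beta(x,h)$ tends to $1$ in $L^1$ of the law of $x$. This is trivial at horizon $0$.

At horizon $t$, the mass is a finite sum, over typical $m_{\le t}$, of the $\tilde P_\beta^m$-probability that the root chooses $m_{\le t}$. This event depends only on $x$ and $H_{<t}$. Apply Step 2 at horizon $t-1$ with $f=\mathbb E_\nu[\langle\beta,\tau\rangle\mid\tau_{<t}]$. It replaces $\beta$ by a vector $\beta'$ that does not depend on $m$.

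Up to $o(1)$, the mass is thus that of $\mathbb M_{\beta'}$ at horizon $t-1$, less the part where $m_{\le t}$ is atypical. Under $P_a^m$, with $x$ drawn given $a$, that part vanishes by (10) and the definition of typicality. It then also vanishes under $\tilde P^m_{\beta'}$, whose $\chi^2$ divergence from $P_a^m$ is bounded. Indeed, the Poisson means total $O(d)$ and differ by factors $1+O(d^{-1/2})$. The claim follows by induction.

**Conclusion.** By Step 3 and (11), the moment generating function of $g$ under $\mathbb M_0(x,\cdot)$ converges, in $L^1$ of the law of $x$, to that of $\mathcal N(0,\Sigma)$. Put $Y_a=\langle\beta_a,g\rangle$. By (10), (11) and Step 2, the true law of $(x,H)$ given $\theta_o=a$ is within $o(1)$ in total variation of
$$\exp\big(Y_a-[\Gamma'_t]_{aa}/2\big)\,\Pr(dx\mid a)\,\mathbb M_0(x,h).$$
The kernel $\mathbb M_0$ does not depend on $a$. Hence the exact posterior $\Pi_t^d$ given $(x,H_{\le t})$ converges in law to $\Pi_{\Gamma'_t}$.

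Pass to a subsequence along which $(\theta,\Pi_0^d,\dots,\Pi_T^d,z,\hat y)$ converges jointly. In the limit, let $\mathcal F_t$ be generated by $\Pi_{\le t}$ and $z_{\le t+1}$, where $z_{T+1}=\hat y$. The identity $\Pr(\theta=\cdot\mid\mathcal F_t)=\Pi_t$ passes to the limit, as one sees by testing against bounded continuous functions. This gives (a) and (b). ∎

## Appendix B: Proof of Theorem 1

**Lower bound.** We extend the orthogonalization idea of [10] to the product of the link space and the node space. Take a limit as in Proposition 1. Let
$$\hat w_k=\mathbb E[We_\theta\mid\mathcal F_k],\qquad \hat w_{-1}=0,\qquad \Delta_k=\hat w_k-\hat w_{k-1}.$$
Let $D_0=L^2(\mathcal F_0)$ and $D_k=L^2(\mathcal F_k)\ominus L^2(\mathcal F_{k-1})$. Let $B_{k,t}$ be the span of the entries of $b_{k+1},\dots,b_t$. Since $z_r$ is $\mathcal F_{r-1}$-measurable,
$$V_t\subset\bigoplus_{k=0}^{t-1}B_{k,t}\otimes D_k,$$
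and the summands are orthogonal. Let $\mathbf 1_{k,t}$ be the projection of $1$ onto $B_{k,t}$. By stationarity, its squared norm is $\kappa_{t-k}$. The entrywise projection of $We_\theta$ onto the direct sum is
$$\sum_{k<t}\mathbf 1_{k,t}\,\Delta_k.\tag{12}$$
By Proposition 1(b), $\mathbb E\hat w_k\hat w_k^\top=Q(\Gamma'_k)$. Summation by parts gives
$$\Gamma'_t\preceq\sum_{k<t}\kappa_{t-k}\,\mathbb E\Delta_k\Delta_k^\top=\sum_{n=1}^t(\kappa_n-\kappa_{n-1})\,Q(\Gamma'_{t-n}).\tag{13}$$
The weights are nonnegative and $Q$ is monotone, so $\Gamma'_t\preceq\Gamma_t$ by induction. The limiting cost is at least $\mathcal R(\Gamma'_T)\ge\mathcal R(\Gamma_T)$.

**Digital construction.** In round $t$, let each node send its exact posteriors $\Pi^d_0,\dots,\Pi^d_{t-1}$, rounded to a grid of mesh $\delta$. In any limit, $V_t$ contains the product of each entry of $b_r$ with every function of $z_r$, for $r\le t$. It therefore contains elements within $O(\delta)$ of the entries of (12). So (13) is an equality up to $O(\delta)$. Letting $\delta\to0$ and using the continuity of $Q$ and $\mathcal R$ proves the claim.

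**Analog construction.** Consider first an ideal rule in the Gaussian limit of Appendix A. Write $\mathbf 1_{k,t}=\sum_{r=k+1}^t\alpha_{k,t,r}^\top b_r$. In round $r$, the node sends $(\Delta_0,\dots,\Delta_{r-1})$, padded with zeros. Let $g_r^{(k)}\in\mathbb R^{C\times J}$ be the block of $g_r$ belonging to $\Delta_k$. The node computes
$$Y_t=\sum_{k<t}\sum_{r=k+1}^tg_r^{(k)}\alpha_{k,t,r},\qquad\hat w_t=W\,\Pi_{\Gamma_t}(x,Y_t).$$
Suppose that for all $k<t$, $\hat w_k$ is the true conditional mean and $\Gamma'_k=\Gamma_k$. Then the entries of (12) lie in $V_t$, so $\Gamma'_t=\Gamma_t$, and $Y_t$ is the sufficient statistic of Appendix A. Hence $\hat w_t$ is also the true conditional mean. By induction, $Y_T$ is an observation from channel $\Gamma_T$. Fix a Lipschitz piecewise linear output rule whose cost in this channel is at most $\mathcal R(\Gamma_T)+\varepsilon/2$.

To implement the rule, replace each $\Pi_{\Gamma_t}$ by a simplex-valued piecewise linear interpolant that is $\delta$-accurate on the cube of radius $1/\delta$, with inputs clipped to that cube. All packets are then bounded. Proceeding in order of $r$, replace $g_r$ by $u_r-\hat\Psi_r(z_{<r})$, where $\hat\Psi_r$ interpolates $\Psi_r$ to accuracy $\delta$ on the range of the packets. This is not circular, because $\Psi_r$ depends only on $\phi_1,\dots,\phi_r$.

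Since $\Psi_r$ is Lipschitz uniformly in $d$, the interpolation grid need not depend on $d$. The interpolants are thus ReLU networks of fixed size and bounded weights. Order-zero filters carry out these local computations and store the history.

By (8), the error in $g_r$ is at most $\delta+o_P(1)$. The limiting mean and covariance of $g$ depend continuously on the joint law of the label and the bounded packets. By induction over rounds, the joint law tends to the ideal one as $d\to\infty$ and then $\delta\to0$. A small enough $\delta$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Put $f_n=\kappa_n-\kappa_{n-1}$. The mean ergodic theorem gives $\kappa_n\to1$. By induction, $\Gamma_t$ is nondecreasing and lies below every fixed point of $Q$. It is bounded, and dominated convergence in (4) shows that its limit is a fixed point.

In the two-community model under RES, let $\delta_t=\gamma_\infty-\gamma_t$. Let $a_k$ be the slope of the chord of $\gamma\mapsto\lambda q(\mu+\gamma)$ over $[\gamma_k,\gamma_\infty]$. Concavity gives
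$$0\le a_k\le a_0=1-\lambda q(\mu)/\gamma_\infty<1,\qquad a_k\to a:=\lambda q'(\mu+\gamma_\infty).$$
By (3) and (4),
$$\delta_t=\frac{s\gamma_\infty}{t+s}+\sum_{n=1}^tf_n\,a_{t-n}\,\delta_{t-n}.$$
Since $f_n=O(n^{-2})$, the weights $f_n(t+1)/(t-n+1)$, for $n\le t$, have total tending to $1$. Those with $n>t/2$ contribute $O(\log t/t)$. As $a_0<1$, the sequence $(t+1)\delta_t$ is therefore bounded. Its upper and lower limits satisfy $\overline\ell\le s\gamma_\infty+a\overline\ell$ and $\underline\ell\ge s\gamma_\infty+a\underline\ell$. Both equal $s\gamma_\infty/(1-a)$. ∎

## Appendix D: Proof of Proposition 2

We prove the proposition together with a lemma about hidden layers. Write $\mathrm{Cat}_n=\sigma_0(y^{2n})$ for the Catalan numbers.

**Lemma 1.** *In an $L$-layer SGNN, let $v$ be a fixed linear combination of the entries of the first packet of a block. Let $v^{(k)}$ be the same combination $k<K$ rounds later. In any limit given by Proposition 1, the moments $m_k=\mathbb E\,\theta v^{(k)}$ and $M_k=\mathbb E(v^{(k)})^2$ satisfy*
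$$m_k^2\le M_0\,\sigma_\lambda(y^{2k}),\qquad M_k\ge s\sum_{n=1}^k\mathrm{Cat}_{n-1}M_{k-n}.$$

We use the mass transport principle for local limits of finite graphs [17]. It states that $\mathbb E\sum_jG(o,j)=\mathbb E\sum_jG(j,o)$ for every integrable, isomorphism-invariant function $G$ of the marked tree and two of its vertices.

**Walk counts.** Except on an event whose probability is smaller than every power of $d$, all degrees within a fixed distance of $o$ are $d(1+O(d^{-1/3}))$. The quantities below have moments polynomial in $d$, so this event is negligible.

Let $N_{n,k}$ count the nonnegative $\pm1$ paths of length $n$ from $0$ to $k$. The number of walks of length $n$ from $o$ that end at distance $k$ is $(N_{n,k}+o(1))d^{(n+k)/2}$. The shape of the tree is independent of $\theta_o$. Given the shape, $\mathbb E\,\theta_o\theta_j=(\lambda/d)^{k/2}$ for a vertex $j$ at distance $k$. Also $y^n=\sum_kN_{n,k}U_k$. Hence, for every polynomial $f$,
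$$\mathbb E\,\theta_o[f(\bar S)\theta]_o\to\sigma_\lambda(f),\qquad\mathbb E[f(\bar S)\theta]_o^2\to\sigma_\lambda(f^2),\tag{14}$$
where the second limit follows from the first by mass transport. The same count gives $[f(\bar S)]_{ii}=\sigma_0(f)+o(1)$ for $i=o$ or $i\sim o$. For $i\sim o$ it gives $[f(\bar S)]_{io}=O(d^{-1/2})$.

**Link noise.** Write $S_r=\bar S+E_r$. On the edges, the entries of $E_r$ are independent up to symmetry, with mean zero and variance $s/d$. Unrolling the diffusion gives
$$\sum_kh_kv^{(k)}=h(\bar S)v+v_{\rm bias}+\sum_{r\ge1}h_{[r]}(\bar S)E_rv^{(r-1)}.\tag{15}$$
The term $v_{\rm bias}$ comes from the biases in (1) and depends only on the shape of the tree. The terms of the last sum are martingale differences. They are orthogonal to each other, to the first two terms, and to $\theta_o$.

For $f=h_{[r]}$ and $\tilde v=v^{(r-1)}$, averaging over $E_r$ and applying mass transport gives
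$$\mathbb E[f(\bar S)E_r\tilde v]_o^2=\frac sd\,\mathbb E\sum_{i\sim o}\Big([f^2(\bar S)]_{ii}\,\tilde v_o^2+[f^2(\bar S)]_{io}\,\tilde v_i\tilde v_o\Big)=s\,\sigma_0(f^2)\,\mathbb E\tilde v_o^2+o(1).\tag{16}$$
The last step uses the walk counts and $\mathbb E\sum_{i\sim o}|\tilde v_i\tilde v_o|\le\mathbb E[\deg(o)\tilde v_o^2]=O(d)$.

Taking $h=y^k$ in (15) and (16) proves the second inequality of Lemma 1. For the first, $\mathbb E\,\theta_o[v_{\rm bias}]_o=0$, and mass transport gives $\mathbb E\,\theta_o[\bar S^kv]_o=\mathbb E\,v_o[\bar S^k\theta]_o$. Cauchy–Schwarz and (14) finish the lemma.

For $v=x$, the biases vanish by sign symmetry. The term $h(\bar S)x$ has limiting correlation $\mathbb E\,\theta_o[h(\bar S)x]_o\to\sqrt\mu\,\sigma_\lambda(h)$ and limiting second moment $\sigma_0(h^2)+\mu\sigma_\lambda(h^2)$. With (16), this gives (5). Finally, the maps $\phi_t$ and $\Psi_t$ that produce the diffusion sequence are linear. By (8), the limiting output is linear in $(x,g)$. Given $\theta$, this vector is Gaussian, with mean proportional to $\theta$ and covariance independent of $\theta$. ∎

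## Appendix E: Proof of Theorem 3

**Part (c).** In any limit, the squared overlap is at most
$$\mathbb E\big(\mathbb E[\theta\mid\mathcal F_T]\big)^2=q(\mu+\gamma'_T)\le q(\mu+\gamma_\infty).\tag{17}$$
As $\mu\to0$, $\gamma_\infty$ decreases to a fixed point of $\lambda q$. If $\lambda\le1$, strict concavity forces this point to be $0$, so the class of all networks fails.

If $\lambda>1$, then $\lambda q(\gamma)>\gamma$ on some interval $(0,\gamma_*)$. Hence $\gamma_\infty\ge\gamma_*$ for all $\mu>0$. Theorems 1 and 2, with cost $-\theta\hat y$, then give detection.

For the remaining parts we may assume $\lambda>1$. They rest on a renewal equation of the kind familiar from pinning models [18]. Put $\zeta=\sqrt\lambda+1/\sqrt\lambda$. Then $\zeta^{-n}\sigma_\lambda(y^n)$ is the probability that a $\pm1$ walk with upward probability $\lambda/(1+\lambda)$ stays nonnegative for $n$ steps. Thus
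$$1\ge\zeta^{-n}\sigma_\lambda(y^n)\ \downarrow\ 1-1/\lambda.\tag{18}$$
The Catalan generating function gives
$$\sum_{n\ge1}s\,\mathrm{Cat}_{n-1}\,\zeta^{-2n}=\frac s2\Big(1-\sqrt{1-4/\zeta^2}\Big)=\frac s{1+\lambda}.\tag{19}$$

**Part (a).** By (5), the numbers $M_k=M(y^k)$ obey
$$M_k=\mathrm{Cat}_k+\mu\,\sigma_\lambda(y^{2k})+s\sum_{n=1}^k\mathrm{Cat}_{n-1}M_{k-n}.$$
Divide by $\zeta^{2k}$. Since $\zeta>2$, the forcing term tends to $\mu(1-1/\lambda)$. The kernel has mass (19), which is below $1$ because $\lambda>s-1=1/p-2$. Therefore
$$\zeta^{-2k}M_k\to\frac{\mu(1-1/\lambda)}{1-s/(1+\lambda)},\qquad\zeta^{-2k}m(y^k)^2\to\mu(1-1/\lambda)^2 .$$
The ratio is (6), which is positive and independent of $\mu$. The filter output is a multiple of $\theta$ plus Gaussian noise, so a scaled $\tanh$ of it detects.

**Part (b).** Now $1<\lambda<\lambda_p=s-1$. Put $\zeta_p=\sqrt{\lambda_p}+1/\sqrt{\lambda_p}>\zeta$. By (19) at $\lambda_p$, the numbers $s\,\mathrm{Cat}_{n-1}\zeta_p^{-2n}$ form a probability law with full support and finite mean. Its renewal sequence is positive and converges to the reciprocal of that mean [19]. It is therefore bounded below by some $c_0>0$ that depends only on $p$. Lemma 1 gives $M_k\ge c_0\zeta_p^{2k}M_0$.

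Let $\rho_t$ be the squared norm of the projection of $\theta$ onto the span of the entries of $z_t$. If round $t$ comes $k$ rounds after the start of its block, Lemma 1 and (18) give
$$\rho_t\le c_0^{-1}(\zeta/\zeta_p)^{2k}.\tag{20}$$
This bound does not depend on the width or the weights.

Every element of $V_t$ has the form $v=\sum_{r\le t}(b_r/p)v_r$, with $v_r$ in the span of the entries of $z_r$. It satisfies
$$\|v\|^2=\Big\|\sum_rv_r\Big\|^2+s\sum_r\|v_r\|^2,\qquad|\mathbb E\,\theta v|\le\sum_r\sqrt{\rho_r}\,\|v_r\| .$$
Since $\gamma'_t$ is $\lambda$ times the squared norm of the projection of $\theta$ onto $V_t$, Cauchy–Schwarz gives
$$\mu+\gamma'_t\le e_t:=\mu+\frac\lambda s\sum_{r\le t}\rho_r .$$
Also $\rho_t\le q(\mu+\gamma'_{t-1})\le e_{t-1}$, so $e_t\le(1+\lambda/s)e_{t-1}$.

Use this last bound for the first $n$ rounds of a block, and (20) for the rest. A block that starts with $e_t=e$ then ends with a value at most
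$$\psi(e)=\inf_{n\ge0}\Big[(1+\lambda/s)^ne+c_1(\zeta/\zeta_p)^{2n}\Big],$$
where $c_1$ depends only on $\lambda$ and $p$. The function $\psi$ is nondecreasing, and $\psi(e)\to0$ as $e\to0$. By (17) and $q(\gamma)\le\gamma$, the squared overlap is at most the $L$-fold iterate of $\psi$ at $\mu$. This tends to zero with $\mu$, uniformly in the order, width and weights. ∎

## Appendix F: Proof of Theorem 4

By Theorem 3(c), we may assume $\lambda>1$. By (14) and (18), $\sigma_\lambda$ is nonnegative on squares and its moments grow at most like $\zeta^n$. It is therefore integration against a probability measure on $[-\zeta,\zeta]$. Write $\|f\|$ for the maximum of $|f|$ on this interval. Constants below depend only on $\lambda$, $p$ and $\omega$.

**The nominal filter.** At $p=1$, Proposition 2 shows that the diffusion sequence is a multiple of $\theta$ plus a Gaussian vector. This vector is nondegenerate, because $M(h)-m(h)^2\ge\sigma_0(h^2)$. The nominal GNN is thus unique. It is the $\tanh$ of a multiple of the least-squares linear filter.

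Up to scale, that filter is the nonzero $h$ for which $\sigma_0(hg)+\mu\sigma_\lambda(hg)$ is proportional to $\sigma_\lambda(g)$ over all $g$ of degree at most $K$. Evaluating on each $U_k$ verifies the identity
$$\sigma_0(g)+\mu\,\sigma_\lambda(g)=\sqrt\lambda\;\sigma_\lambda\big((\eta-y)g\big),\qquad\eta=\zeta+\mu/\sqrt\lambda .$$
Let $P=U_{K+1}-\sqrt\lambda\,U_K$. The product rule $U_jU_k=\sum_{i=0}^jU_{k+j-2i}$, valid for $j\le k$, gives $\sigma_\lambda(PU_j)=0$ for $j\le K$. Hence the filter is
$$h(y)=\frac{P(\eta)-P(y)}{\eta-y}.\tag{21}$$

**Two bounds on the correlation.** The deployed filter is $f(y)=h(\omega y)$. Let $\varrho=m(f)^2/M(f)$. By Proposition 2, every function of its output has squared overlap at most $q(\varrho/(1-\varrho))\le\varrho/(1-\varrho)$. So it suffices to bound $\varrho$. Directly from (5),
$$\varrho\le\mu\,\|f\|^2/\sigma_0(f^2).\tag{22}$$
Next, (5) and (18) give $M(y^k)\ge\mu(1-1/\lambda)\zeta^{2k}$. We also have
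$$\sum_{r=1}^K(\mathrm i\zeta)^{r-1}f_{[r]}(y)=\frac{f(\mathrm i\zeta)-f(y)}{\mathrm i\zeta-y}.$$
Apply Cauchy–Schwarz to this sum and integrate against $\sigma_0$. This bounds the last term of (5) from below. Whenever $|f(\mathrm i\zeta)|>\|f\|$, we obtain
$$\varrho\le\frac{c_2K\,\|f\|^2}{\big(|f(\mathrm i\zeta)|-\|f\|\big)^2}.\tag{23}$$

**Growth off the real axis.** Fix $R$ with $\max\{2,\omega\zeta\}<R<\sqrt{\omega^2\zeta^2+4}$, and let $B_K=\max_{[-R,R]}(|P|+|P'|)$. At an imaginary point, one of $U_K$ and $U_{K+1}$ is real and the other is imaginary, so $|P|\ge|U_{K+1}|$ there. The closed form of $U_K$ then gives
$$\limsup_KB_K^{1/K}\le\frac{R+\sqrt{R^2-4}}2<\frac{\omega\zeta+\sqrt{\omega^2\zeta^2+4}}2\le\liminf_K|P(\mathrm i\omega\zeta)|^{1/K}.\tag{24}$$
Neither $P$ nor $B_K$ depends on $\mu$. Take $\mu\le1$. If $\omega=1$, also take $\mu$ small enough that $\eta\le R$. There are two cases.

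*Case $|P(\eta)|\le2B_K$.* This always holds when $\omega=1$. By (21), $\|f\|\le c_3B_K$. This follows from the mean value theorem if $\omega=1$, and from $\eta-\omega y\ge(1-\omega)\zeta$ otherwise. Moreover,
$$|f(\mathrm i\zeta)|\ge\frac{|P(\mathrm i\omega\zeta)|-2B_K}{\eta+\zeta}.$$
By (23) and (24), $\varrho\le c_4e^{-c_5K}$, uniformly in $\mu$.

*Case $|P(\eta)|>2B_K$.* Then $\omega<1$. By (21), $|f|$ is within constant factors of $|P(\eta)|$ throughout $[-\zeta,\zeta]$. So (22) gives $\varrho\le c_6\mu$.

Finally, for each fixed $K$, (22) and the equivalence of norms on polynomials of degree at most $K$ give $\varrho=O(\mu)$. Together these bounds show that $\sup_K\varrho\to0$ as $\mu\to0$. For $\omega=1$, the first case gives the exponential decay. ∎
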